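# The smoothed complexity of mean shift with triangular kernel profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift with a triangular (Epanechnikov) profile stops after finitely many iterations, and in practice after very few. The published guarantees, however, allow exponentially many. We determine the smoothed complexity of this algorithm. Take $N$ arbitrary points and move each by a Gaussian vector whose root mean square length is a fraction $\sigma$ of the bandwidth. We prove that the longest run, over all initializations, has expected length at most $(N/\sigma)^{2+o(1)}$ in every dimension. We also construct high-dimensional data that need $(N/\sigma)^{2-o(1)}$ iterations after perturbation, so both exponents of the dimension-free bound are optimal. The upper bound extends to sample-dependent bandwidths and to smooth strongly convex distances. Polynomial bounds are also given for median shift and Wasserstein median shift.

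## 1 Introduction

Given data points $x_1,\dots,x_N\in\mathbb R^q$ and a bandwidth $h$, mean shift [4, 6, 10] climbs the function

$$f(x)=\sum_{i=1}^N k\left(\frac{\|x-x_i\|^2}{h^2}\right)$$

and groups the points whose climbs end at the same mode. For the triangular profile $k(u)=\max(1-u,0)$, an iteration replaces the current estimate by the mean of the data points at distance less than $h$ from it.

Comaniciu and Meer [5] and Huang, Fu and Sidiropoulos [11] showed that this procedure stops in finite time. Razakarivony and Barrau [13] extended finite termination to arbitrary distances. Their theorem covers the median shift of [14] and a Wasserstein median shift for histograms. For smoother kernels, convergence and asymptotic rates were obtained by Yamasaki and Tanaka [17].

These results do not say whether the algorithm is efficient. Termination is proved by noting that the data have finitely many subsets, and this gives the bound $2^N$. Yet [11] reports that fewer than ten iterations usually suffice.

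The same gap arose for $k$-means, which can take exponential time [16]. It was addressed by Arthur, Manthey and Röglin [2] in the smoothed model of Spielman and Teng [15], where an adversary chooses the data and a small noise is then added. Their bound is polynomial, with exponent $34$ in the number of points. We know of no published polynomial bound for mean shift in unrestricted dimension. We prove one and identify its optimal exponents:

1. With relative noise $\sigma$, the longest run of mean shift has expected length at most $(N/\sigma)^{2+o(1)}$. The bound depends neither on the dimension nor on the extent of the data (Theorem 1).
2. In high dimension, a run started at a data point can have length $(N/\sigma)^{2-o(1)}$ with high probability (Theorem 2).
3. Median shift and Wasserstein median shift also stop in expected polynomial time. On empirical histograms, the latter is polynomial in the size of the raw data even without noise (Propositions 5 and 6).

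Section 2 sets up the model and compares the available bounds. Section 3 proves the upper bounds, and Section 4 constructs the slow dataset.

## 2 An overview of running time guarantees

### 2.1 Mean shift with a general distance

We use the bound optimization form of the algorithm [8, 13]. Each data point may have its own distance function $\psi_i:\mathbb R^q\to\mathbb R_{\ge0}$, which includes the bandwidth. Put

$$f(x)=\sum_i\max\big(1-\psi_i(x-x_i),0\big).$$

The *active set* at step $n$ is $C_n=\{i:\psi_i(\hat x_n-x_i)<1\}$, and the iteration is

$$\hat x_{n+1}=\mu(C_n)\in\operatorname*{argmin}_x\sum_{i\in C_n}\psi_i(x-x_i).\tag{1}$$

If $C_0$ is empty, the sequence is constant. A *move* is a step with $\hat x_{n+1}\ne\hat x_n$. We write $T$ for the largest number of moves over all initializations $\hat x_0\in\mathbb R^q$. Thus $T$ controls all the runs of a clustering at once.

**Definition 1 (Regular distances).** Let $\kappa\ge1$. A $C^2$ function $\psi$ is *$\kappa$-regular* if $\psi(0)=0$, $\nabla\psi(0)=0$ and $\frac2\kappa I\preceq\nabla^2\psi\preceq2\kappa I$ everywhere.

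For regular distances the minimizer in (1) is unique. Classical mean shift, rescaled to $h=1$, is the case $\psi_i(x)=\|x\|^2$, with $\kappa=1$. Sample-dependent bandwidths, proposed as future work in [13], correspond to $\psi_i(x)=x^\top H_i^{-1}x$, with the eigenvalues of $H_i$ in $[1/\kappa,\kappa]$.

### 2.2 Perturbed data

The functions $\psi_i$ and points $a_1,\dots,a_N\in\mathbb R^q$ are fixed arbitrarily, with $N\ge2$. The algorithm receives

$$x_i=a_i+\xi_i,\qquad \xi_i\sim\mathcal N\Big(0,\frac{\sigma^2}{q}I\Big)\ \text{independent},\qquad 0<\sigma\le1.\tag{2}$$

Thus $\mathbb E\|\xi_i\|^2=\sigma^2$. An upper bound for a given $\sigma$ also holds for larger noise, since the excess can be conditioned on and included in the $a_i$.

In the normalization of [2], the $a_i$ lie in $[0,1]^q$ and each coordinate has standard deviation $s\le1$. For any bandwidth $h\le\sqrt q$, the relative noise $s\sqrt q/h$ is then at least $s$. Our upper bound therefore gives $(N/s)^{2+o(1)}$ in that model too.

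### 2.3 Known and new bounds

The table gives bounds on $\mathbb E T$ under (2), with unit bandwidth. The boxed entries are proved here. The earlier bounds count possible active sets or medians, and hold for all data.

| Distance | Earlier upper bound | Upper bound | Lower bound, large $q$ |
|---|---|---|---|
| Squared Euclidean | $\min(2^N,N^{O(q)})$ | $\boxed{(N/\sigma)^{2+o(1)}}$ | $\boxed{(N/\sigma)^{2-o(1)}}$ |
| $\kappa$-regular | $2^N$ | $\boxed{(\kappa^{5/2}N/\sigma)^{2+o(1)}}$ | as above |
| $L_1$, lower median | $\min(2^N,N^q)$ | $\boxed{O(q^{5/2}N^3\log N/\sigma)}$ | |

**Bibliographic remark.** Bounding the progress of a potential over several consecutive steps is a standard approach in smoothed analysis. It was used for $k$-means in [2, 3]. Extracting linearly independent constraints from a block of steps is central to the analysis of local max-cut [1, 7]. Our upper bound follows this approach. The sharp exponent comes from combining two constraints on each switching point, so that the cost of choosing it among $N$ points cancels. The lower bound borrows the idea of gadgets that repeatedly restart smaller gadgets, used for $k$-means in [16] and for threshold dynamics in [9, 12].

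## 3 Polynomial bounds for the triangular profile

### 3.1 Main result

Throughout, $K$ denotes an absolute constant and $\omega_q$ the volume of the unit ball of $\mathbb R^q$.

**Theorem 1.** *Suppose the $\psi_i$ are $\kappa$-regular and the data follow (2). Put $M=\kappa^{5/2}N/\sigma$. For every integer $r\ge1$,*

$$\mathbb P\Big(T>3100\cdot144^rM^2\log(N+1)\Big)\le\Big(70\,M^2\,36^r\,2^{-r^2}\Big)^q.\tag{3}$$

*Consequently, in every dimension,*

$$\mathbb E\,T\le M^2\exp\big(K\sqrt{\log M}\big).$$

We first bound the sum of the squared step lengths. We then show that, with high probability, no run makes many consecutive moves in a ball of radius much smaller than $\sigma/N$.

**Proposition 1.** *For regular distances and arbitrary data, every move strictly increases $f$, and*

$$\sum_n\|\hat x_{n+1}-\hat x_n\|^2\le3\kappa\log(N+1).$$

*Proof.* Assume $C_n\neq\emptyset$ and put $u_n=\|\hat x_{n+1}-\hat x_n\|^2/\kappa$. The function $\hat f_n(x)=\sum_{i\in C_n}(1-\psi_i(x-x_i))$ is at most $f$, and equals $f$ at $\hat x_n$. It is maximal at $\hat x_{n+1}$, and its Hessian is at most $-2|C_n|I/\kappa$. Hence

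$$f(\hat x_{n+1})\ge\hat f_n(\hat x_{n+1})\ge f(\hat x_n)+|C_n|u_n.$$

In particular $C_{n+1}\ne\emptyset$. Since $\hat f_n\le|C_n|$, we have $u_n\le1$ and $|C_n|\ge(1+f(\hat x_n))/2$. Therefore

$$1+f(\hat x_{n+1})\ge(1+f(\hat x_n))(1+u_n/2)\ge(1+f(\hat x_n))\,e^{u_n/3}.$$

Multiply these inequalities and use $0\le f\le N$. ∎

Fix $r\ge1$ and set

$$R=\frac{\sigma}{32\,\kappa^2N\,6^r}.$$

The set $U_i=\{\psi_i<1\}$ is open, convex, and contained in the ball of radius $\sqrt\kappa$ about the origin. For $z\in\mathbb R^q$, define the shell

$$\Sigma_i(z)=\{x:\operatorname{dist}(z-x,\partial U_i)\le2R\}.$$

**Definition 2 (Degenerate points).** A point $z\in\mathbb R^q$ is *degenerate* if there are a matrix $W\in\{-1,0,1\}^{r\times N}$ and distinct indices $i_1,\dots,i_r$, called *pivots*, such that:

- (a) $W_{j,i_j}\ne0$ for all $j$, and $W_{j,i_l}=0$ for $l>j$;
- (b) $x_i\in\Sigma_i(z)$ whenever column $i$ of $W$ is nonzero;
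- (c) $\big\|\sum_iW_{j,i}\nabla\psi_i(z-x_i)\big\|\le8\kappa NR$ for all $j$.

Call a sequence of $2^r$ consecutive moves a *slow block* if all its iterates lie within distance $R$ of the first one.

**Proposition 2.** *If some run contains a slow block, then the set of degenerate points contains a ball of radius $R$.*

*Proof.* Let the block be $\hat x_m,\dots,\hat x_{m+2^r}$, and let $\|z-\hat x_m\|\le R$. All these iterates are within $2R$ of $z$. They are distinct by Proposition 1, so the family $\mathcal F_r=\{C_m,\dots,C_{m+2^r-1}\}$ has $2^r$ members.

We construct the rows in the order $j=r,\dots,1$. Given a family $\mathcal F_j$ with at least $2^j$ members, choose $C,C'\in\mathcal F_j$ and an index $i_j\in C\setminus C'$. Take $\mathbf 1_C-\mathbf 1_{C'}$ as row $j$. Split $\mathcal F_j$ according to membership of $i_j$, and let $\mathcal F_{j-1}$ be the larger part. Every row constructed afterwards vanishes at $i_j$. This gives (a), and the pivots are distinct.

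If column $i$ is nonzero, then $\hat x_n-x_i$ belongs to $U_i$ for one iterate of the block and not for another. The segment joining these two vectors meets $\partial U_i$ and stays within $2R$ of $z-x_i$. This gives (b).

Finally, (1) implies $\sum_{i\in C_n}\nabla\psi_i(\hat x_{n+1}-x_i)=0$. The gradients are $2\kappa$-Lipschitz, so

$$\Big\|\sum_{i\in C}\nabla\psi_i(z-x_i)\Big\|\le4\kappa NR\qquad\text{for every }C\in\mathcal F_r.$$

Subtracting two such sums gives (c). ∎

Degeneracy does not refer to the trajectory. We can therefore estimate its probability at a fixed $z$, where the data points are independent. This requires the following lemma.

**Lemma 1.** *Let $\Sigma$ be the set of points within distance $w$ of the boundary of a bounded open convex set. Let $\mathcal B$ be a ball of radius $b$. Under (2),*

$$\mathbb P(x_i\in\Sigma)\le\frac{2wq}{\sigma},\qquad \mathbb P(x_i\in\Sigma\cap\mathcal B)\le\frac{2wq}{b}\Big(\frac{\sqrt e\,b}{\sigma}\Big)^q.$$

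*Proof.* Surface area is monotone under inclusion of convex bodies. The part of a convex surface inside $\mathcal B$ therefore has area at most $\operatorname{area}(\partial\mathcal B)$. The signed distance to the boundary of a convex set has convex sublevel sets, and its gradient has norm $1$ almost everywhere. The coarea formula gives

$$\operatorname{vol}(\Sigma\cap\mathcal B)\le2w\operatorname{area}(\partial\mathcal B)=2wq\,\omega_qb^{q-1}.\tag{4}$$

Let $\varphi$ be the density of $x_i$. Its superlevel sets are balls, so (4) and the coarea formula yield

$$\mathbb P(x_i\in\Sigma)\le2w\int_0^\infty\operatorname{area}\{\varphi=t\}\,dt=2w\int\|\nabla\varphi\|=\frac{2wq}{\sigma^2}\,\mathbb E\|\xi_i\|\le\frac{2wq}\sigma.$$

On the ball of radius $\sigma$ about $a_i$ we have $\varphi\ge e^{-q/2}\max\varphi$. Hence $\omega_q\max\varphi\le(\sqrt e/\sigma)^q$. Together with (4), this proves the second bound. ∎

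**Proposition 3.** *The expected volume of the set of degenerate points is at most*

$$\omega_q(2\sqrt\kappa)^q\cdot3^rN\cdot e^{q/16}\,2^{-r(r-1)q}.$$

*Proof.* Put $b=8\kappa^2NR=\sigma/(4\cdot6^r)$. Let $\pi_1$ and $\pi_2$ be the two bounds of Lemma 1 for this $b$ and for $w=2R$. Since $4NR\le b/2$,

$$N\pi_1\le\frac{q}{8\cdot6^r},\qquad N\pi_2\le\frac q2\Big(\frac{\sqrt e\,b}\sigma\Big)^q\le\Big(\frac{4b}\sigma\Big)^q=6^{-rq}.$$

Consequently

$$3^rN\pi_1\le q/16,\qquad3^rN\pi_2\le2^{-rq}.\tag{5}$$

Fix $z$, and fix a matrix and pivots satisfying (a). Reveal the non-pivot points first. Each one with a nonzero column satisfies (b) with probability at most $\pi_1$. Then reveal $x_{i_1},\dots,x_{i_r}$ in this order. For $x_{i_1}$ we keep only condition (b).

Let $j\ge2$. By (a), $x_{i_j}$ is the only unrevealed point that occurs in row $j$. Condition (c) confines $\nabla\psi_{i_j}(z-x_{i_j})$ to an already determined ball of radius $8\kappa NR$. Regularity gives $\|\nabla\psi(x)-\nabla\psi(x')\|\ge\frac2\kappa\|x-x'\|$, so $x_{i_j}$ is confined to an already determined ball of radius $b$. It must also lie in its shell. The conditional probability of both events is at most $\pi_2$.

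Now sum over pivots and matrices. Each column has at most $3^r$ possible values, and a zero column imposes no condition. Thus

$$\mathbb P(z\text{ is degenerate})\le\Big(3^r\sum_i\mathbb P(x_i\in\Sigma_i(z))\Big)\,(3^rN\pi_2)^{r-1}\,(1+3^r\pi_1)^N.$$

By (5), the product of the last two factors is at most $2^{-r(r-1)q}e^{q/16}$. Moreover, $x_i\in\Sigma_i(z)$ implies $\|z-x_i\|\le2\sqrt\kappa$, so

$$\int\mathbb P(x_i\in\Sigma_i(z))\,dz\le\omega_q(2\sqrt\kappa)^q.$$

Integration over $z$ completes the proof. ∎

*Proof of Theorem 1.* We have $2\sqrt\kappa/R=64\cdot6^rM$ and $N\le M$. By Propositions 2 and 3 and Markov's inequality, the probability that some run contains a slow block is at most

$$3^rN\Big(64\,e^{1/16}\,6^rM\,2^{-r(r-1)}\Big)^q\le\Big(70\,M^2\,36^r\,2^{-r^2}\Big)^q.$$

Suppose there is no slow block. By Cauchy–Schwarz, any $2^r$ consecutive moves contribute at least $R^2/2^r$ to the sum in Proposition 1. Hence

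$$T\le2^r+\frac{3\kappa\,4^r\log(N+1)}{R^2}\le t_r:=3100\cdot144^rM^2\log(N+1).$$

This proves (3).

There is an integer $r_0=O(\sqrt{\log M})$ such that the right side of (3) is at most $2^{-r^2/2}$ for all $r\ge r_0$. Therefore

$$\mathbb E\,T\le t_{r_0}+\sum_{r\ge r_0}t_{r+1}2^{-r^2/2}\le M^2\exp\big(K\sqrt{\log M}\big).\qquad∎$$

Only independence and Lemma 1 were used about the noise. By (4), the theorem also holds for noise uniform in a ball of radius $\sigma$.

The perturbation also gives convergence to a local maximum, the strongest of the three guarantees distinguished in [13].

**Proposition 4.** *Under the assumptions of Theorem 1, almost surely every run with $C_0\ne\emptyset$ ends at a strict local maximum of $f$.*

*Proof.* For a fixed nonempty set $C$ and $i\notin C$, the point $\mu(C)$ is independent of $x_i$. Hence $\psi_i(\mu(C)-x_i)\ne1$ almost surely, simultaneously for all such pairs. A run ends at a point $\mu(C)$ whose active set is $C$. Near that point, $f$ then equals $\sum_{i\in C}(1-\psi_i(x-x_i))$, which has $\mu(C)$ as its unique maximizer. ∎

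### 3.2 Extension 1: Median shift

The distance $\psi_i(x)=\|x\|_1/h$ is not regular, but a simpler argument applies to it. We take $\mu(C)$ to be the coordinatewise *lower* median, which is an admissible choice function in [13]. Coordinates are written as superscripts.

**Proposition 5.** *For arbitrary data, every run of median shift has total $L_1$ length at most $4Nh$. If $\delta$ is the smallest nonzero value of $|x_i^l-x_j^l|$, then*

$$T\le1+4Nh/\delta.$$

*Suppose moreover that the $x_i$ are independent and that each $x_i^l$ has a density bounded by $\phi$. The coordinates of a point need not be independent. Then*

$$\mathbb E\,T\le2+4h\phi\,q^2N^3\log N.$$

*Proof.* For the length bound, rescale to $h=1$ and assume $C_0\neq\emptyset$. The function $u\mapsto\sum_{i\in C_n}|u-x_i^l|+u/2$ is convex, with slopes in $\mathbb Z+\frac12$. Its minimizer is the lower median, and it grows at rate at least $\frac12$ on either side. Put $\Phi(x)=f(x)-\frac12\sum_lx^l$. Using the minorant $\hat f_n$ as in Proposition 1, we obtain

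$$\Phi(\hat x_{n+1})\ge\Phi(\hat x_n)+\tfrac12\|\hat x_{n+1}-\hat x_n\|_1.\tag{6}$$

Also $\hat f_n(\hat x_{n+1})\ge f(\hat x_n)>0$, so $C_n$ and $C_{n+1}$ intersect. The run therefore stays in one component of a union of $N$ unit $L_1$ balls. This component has diameter at most $2N$, so $\Phi$ varies by at most $2N$ along the run. Summing (6) gives the length bound.

After the first step, each coordinate of an iterate is a coordinate of a data point. Every later move thus has length at least $\delta$. By (6), no point is revisited, so also $T\le N^q$.

For independent data, a union bound gives $\mathbb P(\delta\le t)\le qN^2\phi t$. Hence $\mathbb P(T-1>u)\le4h\phi qN^3/u$. Integrating over $1\le u\le N^q$ gives the last claim. ∎

Under (2) we can take $\phi=\sqrt q/\sigma$, which gives the entry in the table.

### 3.3 Extension 2: Wasserstein median shift

For histograms with $q$ ordered bins, Wasserstein median shift is median shift applied to the cumulative histograms [13]. We again use lower medians. They are monotone in each argument, so they preserve the set of cumulative histograms.

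**Proposition 6.** *If each of the $N$ histograms is built from at most $m$ observations, Wasserstein median shift with bandwidth $h$ satisfies $T\le1+4Nhm^2$. If each has exactly $m$ observations, then $T\le1+4Nhm$.*

*For independent random histograms whose first $q-1$ cumulative values have densities bounded by $\phi$, the expectation bound of Proposition 5 holds.*

*Proof.* Distinct fractions with denominators at most $m$ differ by at least $m^{-2}$. If both denominators equal $m$, they differ by at least $m^{-1}$. Apply Proposition 5 after discarding the last cumulative value, which is always $1$. ∎

All Wasserstein distances here are less than $q$, so we may assume $h\le q$. The first two bounds are therefore polynomial in the numbers of observations and bins.

## 4 A matching lower bound

This section concerns classical mean shift, with $\psi_i(x)=\|x\|^2$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $N\ge K$, let $e^{-(\log N)^2/8}\le\sigma\le1/4$, and put $M=N/\sigma$. In every dimension $q\ge KM^2\log N$, there are points $a_1,\dots,a_N$ of norm at most $2$ such that, under (2) and with probability at least $1-1/N$, the run started at $x_1$ makes at least*

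$$M^2\exp\big(-K\sqrt{\log M}\big)$$

*moves.*

We make mean shift simulate a counter in which each digit restarts the digit below it $B$ times. The squared step lengths of adjacent digits differ by a factor of only $O(B)$. For large $B$, the bound in Proposition 1 is then nearly exhausted by very short steps.

Fix integers $B\ge2$ and $L\ge1$, and put

$$P=3B,\qquad\lambda=100\sqrt P,\qquad\Lambda=\lambda^2=10^4P.$$

All congruences below are modulo $3$.

### 4.1 The counter

A state is a vector $p=(p_1,\dots,p_L)\in\{0,\dots,P\}^L$. We add two frozen digits, $p_0=P$ and $p_{L+1}=1$. The next state $p'$ is defined, for $1\le\ell\le L$, by

$$p'_\ell=\begin{cases}0&\text{if }p_{\ell+1}\equiv0,\\ p_\ell&\text{if }p_{\ell+1}\not\equiv0\text{ and either }p_\ell=P\text{ or }(p_\ell\equiv1,\ p_{\ell-1}\ne P),\\ p_\ell+1&\text{otherwise.}\end{cases}$$

The *run of the counter* starts at $p=0$ and ends when $p_L=P$.

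**Proposition 7.** *The run has at least $B^L$ steps. Each step increases exactly one digit, say $p_\ell$ from $j-1$ to $j$. Call $(\ell,j)$ its type. In a step of this type:*

- *the digits above $\ell$ are congruent to $1$ and do not change;*
- *at most one lower digit changes, and it goes from $P$ to $0$;*
- *the values of $p_1,\dots,p_\ell$ before and after the step are determined by the type.*

*Proof.* Suppose that $p_1=\dots=p_\ell=0$ and that all higher digits are congruent to $1$. The higher digits stay fixed until $p_\ell=P$. We show by induction on $\ell$ that this happens after a number $\tau_\ell$ of steps, in the state $(p_\ell,p_{\ell-1},\dots,p_1)=(P,P,0,\dots,0)$. Entries of index less than $1$ are omitted from such lists.

For $\ell=1$, the digit increases at every step because $p_0=P$. Thus $\tau_1=P$.

For $\ell\ge2$ we list $(p_\ell,p_{\ell-1},p_{\ell-2})$. In each listed state, the lower digits are zero. The first step is $(0,0,0)\to(1,0,0)$. For $0\le t<B$, the induction hypothesis and the update rule give

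$$(3t+1,0,0)\xrightarrow{\ \tau_{\ell-1}\text{ steps}\ }(3t+1,P,P)\to(3t+2,P,0)\to(3t+3,P,0).$$

If $t=B-1$, this is the required final state. Otherwise the next state is $(3t+4,0,0)$. Hence $\tau_\ell=B(\tau_{\ell-1}+3)$. These lists contain all the steps that increase $p_\ell$, and the three properties can be read from them. ∎

### 4.2 A representation on a sphere

Take orthonormal vectors $e_{\ell,j}$ and $w_\ell$, for $-1\le\ell\le L+1$ and $0\le j\le P$. Let $(\alpha_j,\beta_j)$ be $(1,0)$, $(0,1)$ or $(-1,-1)$ according as $j\equiv1$, $2$ or $0$. For $0\le\ell\le L+1$ and $1\le j\le P$, define

$$v_{\ell,j}=\lambda^\ell\Big(e_{\ell,j-1}+e_{\ell,j}+\frac{24}\lambda w_\ell+\frac{\alpha_j}4w_{\ell-1}+\frac{\beta_j}{16\lambda}e_{\ell-1,P}\Big).$$

Then $\|v_{\ell,j}\|\le2\lambda^\ell$. Put

$$S(p)=\sum_{\ell=0}^{L+1}\sum_{j=1}^{p_\ell}v_{\ell,j},\qquad F_{\ell,j}(p)=\Lambda^{-\ell}\langle v_{\ell,j},S(p)\rangle\quad(1\le\ell\le L),$$

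and define the thresholds

$$\theta_j=\begin{cases}11/2&\text{if }j=1,\\ 7+\dfrac{576(j-1)}\Lambda+\dfrac1{32\Lambda}&\text{if }j\equiv2,\\ 13/2&\text{otherwise.}\end{cases}$$

These linear tests compute the next state of the counter.

**Proposition 8.** *For every state $p$, we have $|F_{\ell,j}(p)|\le11$ and $|F_{\ell,j}(p)-\theta_j|\ge1/(32\Lambda)$. Moreover, $F_{\ell,j}(p)>\theta_j$ if and only if $j\le p'_\ell$.*

*Proof.* Write $s_{\ell,j}=\mathbf 1\{1\le j\le p_\ell\}$ and

$$A_\ell=\sum_{j\le p_\ell}\alpha_j=\mathbf 1\{p_\ell\not\equiv0\},\qquad D_\ell=\sum_{j\le p_\ell}\beta_j=\mathbf 1\{p_\ell\equiv2\}.$$

For $0\le\ell\le L$, the coordinates of $S=S(p)$ are

$$\langle S,e_{\ell,j}\rangle=\lambda^\ell\Big(s_{\ell,j}+s_{\ell,j+1}+\mathbf 1_{j=P}\frac{D_{\ell+1}}{16}\Big),\qquad\langle S,w_\ell\rangle=24\lambda^{\ell-1}p_\ell+\frac{\lambda^{\ell+1}}4A_{\ell+1}.$$

It follows that

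$$F_{\ell,j}=s_{\ell,j-1}+2s_{\ell,j}+s_{\ell,j+1}+6A_{\ell+1}+E,\tag{7}$$

where

$$E=\mathbf 1_{j=P}\frac{D_{\ell+1}}{16}+\frac{576p_\ell}\Lambda+\alpha_j\Big(\frac{6p_{\ell-1}}\Lambda+\frac{A_\ell}{16}\Big)+\frac{\beta_j}{16\Lambda}\Big(s_{\ell-1,P}+\frac{D_\ell}{16}\Big).$$

Since $\Lambda=10^4P$, we have $|E|\le1/4$, and hence $|F_{\ell,j}|\le11$. All thresholds lie in $[5.5,7.1]$.

If $A_{\ell+1}=0$, then $F_{\ell,j}\le4.25$. Every test fails, in agreement with $p'_\ell=0$. If $A_{\ell+1}=1$, there are four cases.

- If $j\le p_\ell$, then $F_{\ell,j}\ge7.75$ and the test succeeds.
- If $j\ge p_\ell+2$, then $F_{\ell,j}\le6.25$ and $\theta_j\ge6.5$, so the test fails.
- If $j=p_\ell+1\not\equiv2$, then $F_{\ell,j}\ge5.75$ for $j=1$, and $F_{\ell,j}\ge6.75$ for $j>1$. The test succeeds.
- If $j=p_\ell+1\equiv2$, then $j\ne P$ and $\alpha_j=D_\ell=0$. Thus $F_{\ell,j}-\theta_j=(2s_{\ell-1,P}-1)/(32\Lambda)$. The test succeeds exactly when $p_{\ell-1}=P$.

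Each case agrees with the update rule and has the stated margin. ∎

Mean shift tests membership in balls. Such tests become linear when the iterates lie on a sphere, which the next proposition provides.

**Proposition 9.** *There is a vector $c$ in the span of the $e_{\ell,j}$ such that $\|S(p)-c\|$ is constant along the run. It satisfies $|\langle c,v_{\ell,j}\rangle|\le12\Lambda^\ell$ for $1\le\ell\le L$, and $\|S(p)-c\|\le10^{-4}\lambda^{L+3}$ for every state $p$.*

*Proof.* In a step of type $(\ell,j)$,

$$S(p')-S(p)=v_{\ell,j}-\sum_{j'=1}^Pv_{m,j'},$$

where $m<\ell$ is the digit that is reset. The sum is absent if there is no reset. Put

$$\Delta_{\ell,j}=\tfrac12\big(\|S(p')\|^2-\|S(p)\|^2\big)=\tfrac12\big\langle S(p')-S(p),\,S(p')+S(p)\big\rangle.$$

By (7), this number depends only on the digits up to $\ell$ and on $p_{\ell+1}$ modulo $3$. By Proposition 7, it therefore depends only on the type. Proposition 8 gives $|\Delta_{\ell,j}|\le11(\Lambda^\ell+P\Lambda^{\ell-1})$.

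Define $b_{\ell,j}=\Delta_{\ell,j}+\sum_{j'}b_{m,j'}$ by induction on $\ell$, with the same convention for the sum. Since $P/\Lambda=10^{-4}$, induction gives $|b_{\ell,j}|\le12\Lambda^\ell$. For each $\ell$, solve

$$c_{\ell,P}=0,\qquad c_{\ell,j-1}+c_{\ell,j}=\lambda^{-\ell}b_{\ell,j}\quad(j=P,\dots,1),$$

and put $c=\sum_{\ell=1}^L\sum_{j=0}^{P-1}c_{\ell,j}e_{\ell,j}$. Then $\langle c,v_{\ell,j}\rangle=b_{\ell,j}$. Thus $\langle c,S(p')-S(p)\rangle=\Delta_{\ell,j}$ at each step, which says that $\|S(p')-c\|=\|S(p)-c\|$.

Finally, $|c_{\ell,j}|\le12P\lambda^\ell$ gives $\|c\|\le13P^{3/2}\lambda^L$. Also $\|S(p)\|\le2\lambda^{L+1}+3P\lambda^L$. The sum of these bounds is at most $10^{-4}\lambda^{L+3}$. ∎

### 4.3 The dataset

Assume for now that

$$PL\le N/100,\qquad\lambda^{L+6}\le N/\sigma.\tag{8}$$

Set

$$\eta=N\lambda^{-L-3},\qquad m_\ell=\lceil100\eta\lambda^\ell\rceil,\qquad H=2P\sum_{\ell=1}^Lm_\ell,\qquad N'=N-H.$$

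Then $H\le2PL+202PN\lambda^{-3}\le N/40$. Define

$$y(p)=\frac{4\eta}{N'}\big(S(p)-c\big),\qquad u_{\ell,j}=\frac{\eta\,v_{\ell,j}}{m_\ell},\qquad\gamma_\ell=\frac{8\eta^2\Lambda^\ell}{N'm_\ell}.$$

These satisfy $\|y(p)\|\le10^{-3}$, $\|u_{\ell,j}\|\le1/50$ and $\gamma_\ell\le\lambda^{-3}$. Let $\rho$ be the constant value of $\|y(p)\|$ along the run.

Add two vectors $e,e'$ to the orthonormal family. The unperturbed points are of three kinds.

**Switches.** For $1\le\ell\le L$, $1\le j\le P$ and $\varepsilon\in\{-1,1\}$, take $m_\ell$ copies of each of the two points

$$\varepsilon u_{\ell,j}\pm t_{\ell,j,\varepsilon}\,e+\sigma e',$$

where

$$t_{\ell,j,\varepsilon}^2=1-2\sigma^2-\rho^2-\|u_{\ell,j}\|^2+\varepsilon\gamma_\ell\big(\theta_j-\Lambda^{-\ell}\langle c,v_{\ell,j}\rangle\big).$$

The right side lies in $[1/2,2]$. There are $2H$ switches.

**Starting point.** Take $a_1=y(0)+\sigma e'$.

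**Anchors.** Place the remaining $N-2H-1$ points at

$$a_*=\frac{4\eta(\bar S-c)-a_1-H\sigma e'}{N-2H-1},\qquad\text{where }\bar S=\frac{S(0,\dots,0)+S(P,\dots,P)}2.$$

The bounds above give $\|a_*\|\le1/50$. All $N$ points have norm at most $2$.

For a state $p$, let the index set $I(p)$ contain the starting point and the anchors. For each $(\ell,j)$, let it also contain the switches with $\varepsilon=1$ if $j\le p_\ell$, and those with $\varepsilon=-1$ otherwise. Thus $|I(p)|=N'$ for every $p$.

**Proposition 10.** *The mean of the $a_i$ over $I(p)$ is $y(p)$. For each state $p$ of the run and each switch $i$,*

$$\|y(p)-a_i\|^2+\sigma^2\ \begin{cases}\le1-4\sigma^2/N&\text{if }i\in I(p'),\\ \ge1+4\sigma^2/N&\text{if }i\notin I(p').\end{cases}$$

*Proof.* The components along $e$ cancel in pairs. The switches in $I(p)$ therefore sum to $4\eta(S(p)-\bar S)+H\sigma e'$. Adding the starting point and the anchors gives $N'y(p)$.

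For a switch with indices $(\ell,j,\varepsilon)$, we have

$$2\langle u_{\ell,j},y(p)\rangle=\gamma_\ell\big(F_{\ell,j}(p)-\Lambda^{-\ell}\langle c,v_{\ell,j}\rangle\big).$$

Expanding the square and using $\|y(p)\|=\rho$ gives

$$\|y(p)-a_i\|^2+\sigma^2=1-\varepsilon\gamma_\ell\big(F_{\ell,j}(p)-\theta_j\big).$$

By Proposition 8, the last term has the required sign, and its size is at least $\gamma_\ell/(32\Lambda)$. Put $z=\eta\lambda^\ell$. By (8), $z\ge\Lambda^2\sigma$. Hence

$$\frac{\gamma_\ell}{32\Lambda}\ge\frac{z^2}{4N\Lambda(1+100z)}\ge\frac{\min(z^2/2,\ z/200)}{4N\Lambda}\ge\frac{4\sigma^2}N.\qquad∎$$

### 4.4 The run after perturbation

*Proof of Theorem 2.* Choose

$$B=\big\lceil e^{\sqrt{\log M}}\big\rceil,\qquad L=\Big\lfloor\frac{\log M}{\log\lambda}\Big\rfloor-6.$$

For large $N$, the assumption on $\sigma$ gives $B\le\sqrt N+1$ and $1\le L\le2\sqrt{\log M}\le\log N$. Thus (8) holds, and the construction fits in $\mathbb R^q$.

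Put $\zeta=\sigma^2/(12N)$ and consider the event

$$|\langle a_i,\xi_j\rangle|\le\zeta,\qquad|\langle\xi_i,\xi_j\rangle-\sigma^2\mathbf 1_{i=j}|\le\zeta\qquad\text{for all }i,j.\tag{9}$$

The first variable is a centered Gaussian of variance at most $4\sigma^2/q$. The second is $\sigma^2$ times an average of $q$ independent centered subexponential variables. By the Gaussian and Bernstein tail bounds, each inequality fails with probability at most $2\exp(-q/(K'M^2))$, for an absolute constant $K'$. For $K$ large enough, (9) therefore has probability at least $1-1/N$.

Assume (9). For a nonempty index set $I$, let $\bar x_I$ and $\bar a_I$ be the corresponding means. Expanding the square gives

$$\Big|\,\|\bar x_I-x_i\|^2-\|\bar a_I-a_i\|^2-\sigma^2\Big(1+\frac{1-2\cdot\mathbf 1_{i\in I}}{|I|}\Big)\Big|\le12\zeta=\frac{\sigma^2}N.\tag{10}$$

We apply this with $I=\{1\}$ and with $I=I(p)$. In both cases the starting point and the anchors are active at $\bar x_I$, since their squared distances to it are at most $(\sigma+1/25)^2+3\sigma^2<1$. It remains to check the switches.

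For a switch $i$, we have $\|a_1-a_i\|^2=\|y(0)-a_i\|^2-\sigma^2$. By (10), $\|x_1-x_i\|^2$ is within $\sigma^2/N$ of $\|y(0)-a_i\|^2+\sigma^2$. Proposition 10 shows that the active set at $x_1$ is $I(p^{(1)})$, where $p^{(0)}=0,p^{(1)},\dots,p^{(\tau_L)}$ is the run of the counter.

Now let $p$ be any state of the run. By (10), $\|\bar x_{I(p)}-x_i\|^2$ is within $3\sigma^2/N$ of $\|y(p)-a_i\|^2+\sigma^2$. Proposition 10 shows that the active set at $\bar x_{I(p)}$ is $I(p')$.

By induction, mean shift started at $x_1$ has $C_n=I(p^{(n+1)})$ for $0\le n<\tau_L$. Consecutive sets differ, so it makes at least $\tau_L-1$ moves. The recursion for $\tau_\ell$ gives $\tau_L\ge3B^L$. Since $B=\lambda^2/30000$ and $\lambda^{L+7}\ge M$, the number of moves is at least

$$B^L\ge M^2\lambda^{-14}\,30000^{-L}\ge M^2\exp\big(-K\sqrt{\log M}\big).\qquad∎$$

## 5 Conclusion and perspectives

For classical mean shift, and for $N$ and $\sigma$ in the range of Theorem 2, the two theorems give

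$$\sup_{q\ge1}\ \sup_{a_1,\dots,a_N\in\mathbb R^q}\mathbb E\,T=\Big(\frac N\sigma\Big)^2\exp\Big(\pm O\big(\sqrt{\log(N/\sigma)}\big)\Big).$$

An inverse-polynomial perturbation thus turns finite termination into polynomial running time, for all initializations at once.

Several questions remain open. The lower bound uses high dimension, so better exponents may hold when $q$ is fixed or when the noise is normalized per coordinate. We do not know whether the subpolynomial factor is necessary, and we make no optimality claim for the two median algorithms. For the Gaussian profile, where termination is not finite, the corresponding problem is to bound the time needed to come within a given distance of the limit.
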